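# Quantized Scaling Laws for Optimistic Concurrent Programs under Uniform Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative synthesis selects the best-performing completion of a partial concurrent program with a fixed set of threads. We ask which growth rates of performance are possible as the number of threads increases, and we answer the question for optimistic programs under the uniform probabilistic scheduler. Such a program has a fixed number of classes of $k$ threads. Each class repeats one loop that reads shared cells and then validates and writes back in one atomic step, writing in particular a cell that it read in its first step. We prove that every class has throughput $\Theta(k^\beta)$ for a rational $\beta$ computable in polynomial time, and we determine which $\beta$ occur. Every rational $\beta\le 0$ occurs, but the positive exponents form a discrete sequence that begins $\frac12,\frac13,\frac14,\frac29,\frac5{24},\frac15$. The number of exponents that are at least $1/n$ is finite for every $n$. It exceeds $10^{100}$ for $n=6$ and grows like the Ackermann function. For performance models that reward commits, deciding whether a partial program has a completion with exponent at least $b$ takes polynomial time if $b>\frac14$ and is NP-complete for every rational $b\le\frac14$.

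## 1 Introduction

In the quantitative synthesis framework of Černý, Chatterjee, Henzinger, Radhakrishna and Singh [6], a programmer leaves some decisions in a concurrent program open. A synthesizer makes them so as to optimize the long-run average cost under a given scheduler. One of the motivating programs in [6] has $k$ producers and $k$ consumers. The other is an optimistic loop in which the amount of work between reading and writing back is left open. Both are solved by building the state space for a fixed number of threads.

A programmer who leaves such decisions to a tool will also want to know how the result behaves when threads are added. This raises a question about the whole search space: *which scaling laws can an optimistic program have?* One might expect that adjusting the lengths of the loops and the pattern of conflicts tunes the growth rate freely. We show that this is true for slowdowns and false for speedups.

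**Motivating examples:** *Example 1.* Suppose that $k$ producers and $k$ consumers update one cell optimistically. A producer reads the cell and tries to commit in its next step. A consumer performs three steps of work in between. The scheduler picks a thread uniformly at random. We measure throughput in commits per *round*, where a round has as many steps as there are threads. Our results give the producers a total throughput of $\Theta(k^{1/2})$ and the consumers a total throughput of $\Theta(k^{-1})$.

```
F: while(true) {        A: while(true) {     B: while(true) {
     read z;                 read x, z;           read y;
     choice(0..1) times      work;                work;
        work;                commit x; }          read x;
     commit z; }                                  commit y; }
```
**Fig. 1.** Example 2. Each `read`, `work` and `commit` is one step. A `commit` takes effect only if no cell has changed since it was read.

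*Example 2.* In Figure 1, each loop is run by $k$ threads, and the synthesizer decides whether F contains a step of work. Without that step, the throughputs of F, A and B have exponents $\frac12$, $0$ and $\frac14$. With it, the exponents are $\frac13$, $\frac13$ and $\frac29$. For large $k$, the synthesizer should therefore insert the step if only A is rewarded. It should omit the step if only B is rewarded, although B and F share no cell. Moreover, no optimistic program, however large, has an exponent strictly between the two values $\frac29$ and $\frac14$ available to B.

**Scaling laws.** We study programs in which each class of $k$ threads runs one loop with an atomic commit step, and each loop writes back a cell that it read in its first step. The scheduler is uniform, the program is fixed, and $k\to\infty$. We show that the throughput of every class is $\Theta(k^\beta)$, where the exponents are the unique solution of a piecewise linear system with one equation per class (Theorem 1).

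**The spectrum of exponents.** Our main result describes the set of all exponents of these programs (Theorems 2 and 3). It contains every non-positive rational. Its positive part accumulates only at $0$, and it has exactly six members that are at least $\frac15$. Below $\frac15$ it becomes extremely crowded. The number of members that are at least $1/n$ is not bounded by any primitive recursive function, and we determine it to within one level of the Ackermann hierarchy. We then show that synthesis for many threads becomes NP-hard exactly at the third member, $\frac14$ (Theorem 4).

**Related work.** Optimistic concurrency goes back to [9]. We take partial programs, performance automata and values from [6], which does not study growth in $k$.

The closest analyses are those of Alistarh, Censor-Hillel and Shavit [1] and of Alistarh, Sauerwald and Vojnović [2]. They show that a loop consisting of a read and a compare-and-swap on one register needs $\Theta(\sqrt k)$ steps per commit, and [2] also treats non-uniform schedulers. This is the exponent $\frac12$. For a single class with $s$ steps before the commit, Theorem 1 gives $\Theta(k^{s/(s+1)})$ steps per commit. We regard this case as an instance of the birthday problem of Klamkin and Newman [8]: after a commit, some thread must be scheduled $s+1$ times. For $s\ge2$ it disagrees with the bound $O(s\sqrt k)$ stated in [1, arXiv version, Corollary 1], which is obtained there by multiplying the bound for $s=1$ by $s$.

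Throughput models closer to hardware appear in [3]. The authors of [4] point out that uniform interleaving limits parallelism to about $\sqrt k$, and they work in a different model. Our results concern interleaving only. To our knowledge, the set of possible exponents has not been studied in any of these settings.

The set that we obtain resembles the fusible numbers of Erickson, Nivasch and Xu [7], which are also generated by a simple linear rule and become dense very quickly. The ideas of copying a known part of the set at a smaller scale, and of controlling denominators, appear there. The fusible numbers, however, have accumulation points and order type $\varepsilon_0$. Our procedure for computing exponents is similar to progressive filling for max-min fair rates [5], with the rates fixed in the opposite order.

## 2 The Many-Thread Synthesis Problem

### 2.1 Optimistic programs

*Loops.* A *loop* of *length* $w\ge1$ has steps $w,w-1,\dots,0$, which are executed cyclically in this order. One pass through them is an *attempt*. Each of the steps $w,\dots,1$ reads a fixed, possibly empty, set of shared cells and computes locally. No cell is read twice. Step $0$ atomically checks that no cell read in this attempt has been written since it was read and, if so, writes a fixed set of cells. In that case the attempt is *successful* and the step is a *commit*. We require that the loop writes some cell that it reads in step $w$. A thread is *ready* if its next step is step $w$.

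The optimistic loop of [6] has this form once its write-back is made a single guarded operation. Atomicity matters here, since a lock that is held across steps admits only $O(1)$ commits per round.

*Programs.* An *optimistic program* $P$ is a list of $m$ loops, of lengths $w_1,\dots,w_m$. In the instance $P_k$, loop $i$ is run by $k$ threads, which form *class* $i$. Successful attempts are serializable in the order of their commits, so we are concerned only with performance.

*Conflict matrix.* Let $w_{ij}$ be the largest $r$ such that step $r$ of loop $i$ reads a cell that loop $j$ writes, or $0$ if there is no such step. Then $w_{ii}=w_i\ge w_{ij}$. A class-$i$ attempt whose step $r$ occurs at time $t_r$ is successful if and only if

$$\text{for every } j, \text{ class } j \text{ has no commit in } (t_{w_{ij}},t_0). \tag{1}$$

In particular, the successful attempts of one class never overlap. Every matrix of non-negative integers with $w_{ii}\ge\max(1,w_{ij})$ for all $i,j$ arises from a program: let loop $i$ write only a cell $x_i$, and let it read $x_j$ in step $w_{ij}$ whenever $w_{ij}>0$.

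*Semantics.* Data values do not affect control, so we omit them. A state records the position of each thread and one bit for each thread and cell. The bit is set when the thread reads the cell. It is cleared when the cell is written and when the attempt ends. Initially all threads are ready and all bits are clear. This state can be reached from every state by letting each thread finish its attempt.

### 2.2 The performance model

The *uniform scheduler* picks one of the $mk$ threads independently and uniformly in each step. The reachable states of $P_k$ then form a finite irreducible Markov chain. The *throughput* $\lambda_i(k)$ is the long-run average number of class-$i$ commits per $mk$ steps.

Each loop carries a rational *reward* $\rho_i\ge0$. We use the one-state performance automaton that assigns cost $-\rho_i$ to a commit of class $i$ and cost $0$ to all other steps. The limit-average value of $P_k$ in the sense of [6] is

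$$\mathit{ValProg}(P_k)=-\frac1{mk}\sum_i\rho_i\lambda_i(k).$$

### 2.3 The many-thread resolution problem

A *partial optimistic program* $M$ gives, for each class, a non-empty list of alternative loops with their rewards. Loops are written out step by step. A program is *allowed* by $M$ if it selects one alternative per class, which all threads of that class then run. For a rational $b$, the *many-thread resolution problem with threshold $b$* asks whether $M$ allows a program with $\sum_i\rho_i\lambda_i(k)=\Omega(k^b)$. Throughout, implicit constants may depend on the program but not on $k$.

## 3 Scaling Laws

The *exponent equations* of a program, in real unknowns $\beta_1,\dots,\beta_m$, are

$$\beta_i+\sum_{r=1}^{w_i}\gamma_{i,r}=1,\qquad\text{where }\ \gamma_{i,r}=\max\big(\{0\}\cup\{\beta_j : w_{ij}\ge r\}\big). \tag{2}$$

Informally, class $i$ starts about $k$ attempts per round. An attempt survives the *gap* between its steps $r$ and $r-1$ only if the thread moves before the next conflicting commit, which has probability about $k^{-\gamma_{i,r}}$. Since $w_{ii}=w_i$, we have $\gamma_{i,r}\ge\beta_i$, and hence $\beta_i\le 1/(w_i+1)$.

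**Theorem 1.** *For every optimistic program, the equations (2) have a unique solution. It is rational and computable in polynomial time. Under the uniform scheduler, $\lambda_i(k)=\Theta(k^{\beta_i})$ for every class $i$.*

We call $\beta_i$ the *exponent* of class $i$. We first solve the equations and then relate them to the Markov chain.

### 3.1 Solving the exponent equations

**Lemma 1.** *The equations (2) have a unique solution, which is rational and computable in polynomial time.*

*Proof.* *(Existence).* We maintain a set $D$ of classes whose exponents are fixed, starting with $D=\emptyset$. For $i\notin D$, let $g_{i,r}=\max(\{0\}\cup\{\beta_j: j\in D,\ w_{ij}\ge r\})$, and let $y_i$ be the unique solution of

$$y+\sum_r\max(y,g_{i,r})=1.$$

We choose $i\notin D$ with the largest $y_i$, set $\beta_i=y_i$, and add $i$ to $D$.

The numbers $y_i$ cannot increase as $D$ grows, so the exponents are fixed in non-increasing order. At the moment when $\beta_i$ is fixed, we therefore have $\gamma_{i,r}=\max(\beta_i,g_{i,r})$, which gives (2). Each exponent equals one minus a sum of earlier exponents, divided by an integer that is at most $w_i+1$. So all numbers have polynomially many bits.

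*(Uniqueness).* Let $\beta\ne\beta'$ be solutions. Among the indices where they differ, choose $i$ with $\max(\beta_i,\beta'_i)$ largest, say with $\beta_i>\beta'_i$. For every $j$, either $\beta'_j=\beta_j$ or $\beta'_j\le\beta_i$. Hence $\gamma'_{i,r}\le\gamma_{i,r}$ for all $r$, and the two solutions cannot both satisfy equation $i$. □

### 3.2 From exponents to throughput

*Continuous time.* We give each thread an independent Poisson clock of rate $1$ and let it take a step at each tick. The sequence of steps is that of the uniform scheduler. The throughput $\lambda_i(k)$ is the stationary rate of class-$i$ commits.

*Populated states and steady classes.* Let $\alpha=1/(2e(1+\max_i w_i))$. A state is *populated* if every class has at least $\alpha k$ ready threads. Let $\tau$ be the first time at which the state is not populated. A class $j$ with $\beta_j>0$ is *steady* if there is $a>0$ such that, for all large $k$, all initial states and all $x>0$,

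$$\Pr\big(\tau>x \text{ and class } j \text{ has no commit in }(0,x)\big)\le 2\exp(-a k^{\beta_j}x). \tag{3}$$

*Opportunities.* Let $u$ be a thread of class $i$, let $w=w_i$, and let $t=(t_w<\dots<t_0)$ be a tuple of times, with gap lengths $x_r=t_{r-1}-t_r$. We write $\mathit{Open}(u,t)$ for the event that $u$ is ready at time $t_w$, its clock does not tick in $[t_w,t_0]$, and (1) holds. On this event, $u$ would have committed had it been scheduled at the times $t$.

**Lemma 2.** *Fix an initial distribution, a class $i$ and $T>0$. Let the sums below range over the threads $u$ of class $i$, and the integrals over $0<t_w<\dots<t_0$.*

*(a) The expected number of successful class-$i$ attempts that start in $(0,T)$ equals $\sum_u\int_{t_w<T}\Pr(\mathit{Open}(u,t))\,dt$.*

*(b) The expected number of successful class-$i$ attempts contained in $(0,\min(T,\tau))$ is at most $\sum_u\int_{t_0<T}\Pr(\mathit{Open}(u,t),\ \tau>t_0)\,dt$.*

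*(c) $\sum_u\int\Pr(\mathit{Open}(u,t),\ \text{class } i \text{ has no commit in }(0,t_0))\,dt\le1$.*

*Proof.* Let $\omega$ denote the initial state together with all clocks, and let $\omega+t$ be obtained by adding the ticks $t$ to the clock of $u$. The multivariate Mecke equation [10, Theorem 4.4] states that, for measurable $h\ge0$,

$$\mathbb E\sum_{t}h(t,\omega)=\int\mathbb E\,h(t,\omega+t)\,dt,$$

where the sum is over increasing $(w+1)$-tuples of ticks of $u$.

The ticks $t$ form an attempt in $\omega+t$ exactly when, in $\omega$, the thread $u$ is ready at $t_w$ and has no tick in $[t_w,t_0]$. In that case, the added steps before $t_0$ change only the position and the bits of $u$. So $\omega$ and $\omega+t$ have the same commits before $t_0$, and at each time before $t_0$ every thread that is ready in $\omega+t$ is ready in $\omega$.

It follows that $t$ is a successful attempt in $\omega+t$ if and only if $\mathit{Open}(u,t)$ holds in $\omega$. This gives (a). If moreover $\tau>t_0$ in $\omega+t$, then almost surely $\tau>t_0$ in $\omega$, which gives (b). The left side of (c) is the expected number of attempts that start after time $0$ and end in the first commit of class $i$. There is at most one such attempt. □

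Let $N_j(T)$ be the number of class-$j$ commits in $(0,\min(T,\tau))$.

**Lemma 3.** *Let $b>0$, and suppose that every class with exponent greater than $b$ is steady. Put $b_j=\max(b,\beta_j)$. There is $C\ge1$ such that $\mathbb E N_j(T)\le C(1+Tk^{b_j})$ for all large $k$, all initial states, all $j$ and all $T>0$.*

*Proof.* By the Markov property, it suffices to show that $\mathbb EN_j(\delta)=O(1)$ for $\delta=k^{-b_j}$, uniformly in the initial state. At most one class-$j$ attempt that is in progress at time $0$ can succeed. We bound the other attempts with Lemma 2(b).

Call gap $r$ *contested* if $\gamma_{j,r}>b_j$. For such a gap there is a steady class $l$ with $\beta_l=\gamma_{j,r}$ and $w_{jl}\ge r$, and $\mathit{Open}(u,t)$ forbids commits of class $l$ during the gap. Applying the Markov property and (3) at the start of each contested gap gives

$$\Pr(\mathit{Open}(u,t),\ \tau>t_0)\le\prod_{r\text{ contested}}2\exp(-ak^{\gamma_{j,r}}x_r).$$

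We integrate over $t_w,x_1,\dots,x_w\in(0,\delta)$. A contested gap contributes $O(k^{-\gamma_{j,r}})$, and any other gap contributes $\delta\le k^{-\gamma_{j,r}}$. Summing over the $k$ threads and using (2), we obtain $O(k\,\delta\,k^{-\sum_r\gamma_{j,r}})=O(k^{\beta_j-b_j})=O(1)$. □

**Lemma 4.** *Every class with positive exponent is steady.*

*Proof.* We use induction in decreasing order of exponents. Let $\beta_i>0$ and $w=w_i$, and take $C$ and $b_j$ from Lemma 3 with $b=\beta_i$. Define

$$K=16mC,\qquad \varepsilon=\frac1{4mwK},\qquad H=\frac{32}{\alpha\varepsilon^w},\qquad T=Hk^{-\beta_i}.$$

Let $B$ be the event that $\tau>T$ and class $i$ has no commit in $(0,T)$. We show that $\Pr(B)\le\frac12$ for large $k$, from every initial state. By the Markov property, the left side of (3) is then at most $2^{-\lfloor x/T\rfloor}$, which proves the lemma. We may assume that the initial state is populated, since otherwise $\tau=0$.

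Let $B'$ be the event that $B$ and the following two conditions hold:

- $N_j(T)\le KTk^{b_j}$ for every $j$. Since $Tk^{b_j}\ge1$, Lemma 3 and Markov's inequality show that this fails with probability at most $\frac18$.
- At least $\alpha k/2$ threads of class $i$ are ready at time $0$ and have no tick in $[0,T]$. By Markov's inequality, this fails with probability at most $2T$, which is at most $\frac18$ for large $k$.

It remains to show that $\Pr(B')\le\frac14$.

Consider the tuples $t$ with $t_0\in(T/2,T)$ and $0<x_r<\varepsilon k^{-\gamma_{i,r}}$ for all $r$. They have $t_w>0$, because $\gamma_{i,r}\ge\beta_i$. They also satisfy $t_0-t_{w_{ij}}\le w\varepsilon k^{-b_j}$, because $\gamma_{i,r}\ge b_j$ for $r\le w_{ij}$.

Call $t_0$ *blocked* if some class $j$ has a commit in the preceding $w\varepsilon k^{-b_j}$ time units. On $B'$, the blocked times in $(T/2,T)$ have measure at most $mKTw\varepsilon=T/4$. If $t_0$ is not blocked, then $\mathit{Open}(u,t)$ holds for each of the idle ready threads $u$. Lemma 2(c) and (2) now give

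$$1\ \ge\ \Pr(B')\cdot\frac{\alpha k}2\cdot\frac T4\cdot\varepsilon^wk^{-\sum_r\gamma_{i,r}}\ =\ \Pr(B')\cdot\frac{\alpha H\varepsilon^w}8\ =\ 4\Pr(B').\qquad\square$$

**Lemma 5.** *For every class $i$, we have $\lambda_i(k)=\Theta(k^{\beta_i})$.*

*Proof.* Start the chain in its stationary distribution, and let $w=w_i$. Then $\Pr(\mathit{Open}(u,t))$ is a function $p(x)$ of the gap lengths alone, and Lemma 2(a) gives

$$\lambda_i(k)=k\int_{(0,\infty)^w}p(x)\,dx.$$

We evaluate $p(x)$ with $t_w=0$ and write $s=\sum_rx_r$. Threads advance regardless of success, so at any fixed time their positions are independent and uniform.

*(Upper bound).* The number of class-$j$ threads that are ready at the start of a unit interval and have no tick in it is binomial, with mean at least $2\alpha k$. The Chernoff bound gives $\Pr(\tau\le s)\le m(1+s)e^{-\alpha k/4}$. By Lemma 4, the argument of Lemma 3 applies to every gap with $\gamma_{i,r}>0$, so

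$$p(x)\le\prod_{r:\ \gamma_{i,r}>0}2\exp(-ak^{\gamma_{i,r}}x_r)+m(1+s)e^{-\alpha k/4}.$$

Also $p(x)\le e^{-s}$, since $u$ must not tick. Taking the geometric mean of the two bounds, we get

$$p(x)\le e^{-s/2}\Big(\prod_{r:\ \gamma_{i,r}>0}\sqrt2\exp(-ak^{\gamma_{i,r}}x_r/2)+\sqrt{m(1+s)}\,e^{-\alpha k/8}\Big).$$

The integral of the right side is $O(k^{-\sum_r\gamma_{i,r}})$. Hence $\lambda_i(k)=O(k^{\beta_i})$ for every $i$.

*(Lower bound).* Choose $C'$ with $\lambda_j(k)\le C'k^{\beta_j}$ for all $j$. Suppose that $x_r<\varepsilon k^{-\gamma_{i,r}}$ for all $r$, where $\varepsilon>0$ is a constant. The thread $u$ is ready at time $0$ with probability $1/(w+1)$, and it ticks in $[0,s]$ with probability at most $w\varepsilon$. The interval $(t_{w_{ij}},t_0)$ has length at most $w\varepsilon k^{-\beta_j}$, so it contains a class-$j$ commit with probability at most $C'w\varepsilon$. For small enough $\varepsilon$, we thus have $p(x)\ge1/(2w+2)$. Integrating over these $x$ gives $\lambda_i(k)=\Omega(k^{1-\sum_r\gamma_{i,r}})=\Omega(k^{\beta_i})$. □

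Theorem 1 follows from Lemmas 1 and 5.

## 4 The Spectrum of Exponents

### 4.1 Characterization

Let $S$ be the least set of real numbers closed under the following rule.

> If $0<\beta<1$, $d\ge1$ is an integer, and $1-d\beta$ is a sum of zero or more members of $S$, each at least $\beta$, then $\beta\in S$.

Summands may be repeated. We call a number $\beta$ that satisfies the premise *$d$-fold*. A $(d+1)$-fold number is also $d$-fold, so $S$ is the set of $1$-fold numbers. Every $d$-fold number is at most $1/d$, and every member of $S$ is at most $\frac12$. For $n\ge2$, the number $1/n$ is $n$-fold.

**Theorem 2.** *A number is the exponent of a class in some optimistic program if and only if it belongs to $S$ or is a non-positive rational.*

*Proof.* Exponents are rational by Lemma 1. If $\beta_i>0$, then each $\gamma_{i,r}$ is either $\beta_i$ or a larger exponent of the same program. So (2) gives $\beta_i\in S$, by induction in decreasing order of exponents.

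Conversely, we show that the set of positive exponents is closed under the rule. Let $1-d\beta$ be a sum of exponents that are at least $\beta$. Sort the summands, together with $d-1$ copies of $\beta$, as $\gamma_1\ge\dots\ge\gamma_w$. Here $w\ge1$, since $\beta<1$. For each $r$ with $\gamma_r>\beta$, take a program with a class $j_r$ of exponent $\gamma_r$, and combine these programs on disjoint cells. Add a class $i$ with $w_{ii}=w$ and $w_{ij_r}=r$, and set all other new matrix entries to $0$. With $\beta_i=\beta$ and the old exponents unchanged, we have $\gamma_{i,r}=\gamma_r$ for all $r$, so (2) holds.

Finally, let $p\ge0$ and $q\ge2$ be integers. The matrix with $w_{11}=q-1$, $w_{12}=0$ and $w_{21}=w_{22}=p+q$ has exponents $1/q$ and $-p/q$. □

### 4.2 Counting exponents

Write $f^{(x)}$ for the $x$-th iterate of $f$. The Ackermann hierarchy is given by $A_1(x)=2x$ and $A_{d+1}(x)=A_d^{(x)}(1)$. Thus $A_2(x)=2^x$, and $A_3$ is the tower function. Each $A_d$ is increasing and satisfies $A_d(x)\ge2x$. Let $\nu(n)$ be the number of members of $S$ that are at least $1/n$.

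**Theorem 3.** *The number $\nu(n)$ is finite for every $n$. Moreover:*

*(a) The members of $S$ that are at least $\frac15$ are $\frac12,\frac13,\frac14,\frac29,\frac5{24},\frac15$.*

*(b) $\nu(6)>2^{383}>10^{100}$.*

*(c) $A_{n-3}(n)\le\nu(n)\le A_{n-2}(3n)$ for all $n\ge7$.*

We prove (a) directly. For the upper bound, we control the denominators in $S$ by induction on $d$. For the lower bounds, we produce long arithmetic progressions in $S$.

**Lemma 6.** *Statement (a) of Theorem 3 holds.*

*Proof.* The listed numbers belong to $S$, because $1=\frac13+3\cdot\frac29=\frac13+\frac14+2\cdot\frac5{24}$. Conversely, let $\beta\in S$ exceed $\frac15$. Then $1$ is a sum of two, three or four members of $S$, which we list in non-increasing order, ending with $\beta$.

Two terms force $\beta=\frac12$, so all other members of $S$ are at most $\frac13$. Three terms either all equal $\frac13$ or have the form $\frac12+y+\beta$ with $\beta\le\frac14\le y$. Four terms also give $\beta\le\frac14$. So the only members above $\frac14$ are $\frac12$ and $\frac13$. In the sum $\frac12+y+\beta$ we therefore have $y\in\{\frac14,\frac13\}$, and $\beta>\frac15$ forces $\beta=\frac14$.

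The first of four terms is $\frac14$, $\frac13$ or $\frac12$. If it is $\frac14$, then $\beta=\frac14$. If it is $\frac12$, then $\beta\le\frac16$. There remains the case $1=\frac13+y+z+\beta$, in which $\beta\le\frac29\le y$. Hence no member lies strictly between $\frac29$ and $\frac14$, and $y\in\{\frac29,\frac14,\frac13\}$.

The value $y=\frac29$ gives $\beta=\frac29$, and $y=\frac13$ gives $\beta\le\frac16$. If $y=\frac14$, then $\beta\le\frac5{24}\le z$, and in the same way $z\in\{\frac5{24},\frac29,\frac14\}$. Then $\beta\in\{\frac5{24},\frac7{36},\frac16\}$, and only the first of these exceeds $\frac15$. □

For positive integers $Q$, define $H_0(Q)=Q$ and $H_d(Q)=H_{d-1}^{(dQ)}(dQ)$. By induction, $Q$ divides $H_d(Q)$. Also $H_1(Q)=Q$ and $H_2(Q)=2Q$. A number is *above* an interval if it exceeds all its points.

**Lemma 7.** *Let $d\ge0$, and let $J\subseteq(0,1)$ be a non-empty interval that contains no $(d+1)$-fold number. If all members of $S$ above $J$ are multiples of $1/Q$, then all members of $S$ in or above $J$ are multiples of $1/H_d(Q)$.*

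*Proof.* We use induction on $d$. For $d=0$, the interval $J$ is disjoint from $S$.

Let $d\ge1$. We claim that every $d$-fold number $\beta\in J$ is a multiple of $1/(dQ)$. This is clear if $d\beta=1$. Otherwise, write $1-d\beta$ as a sum of members of $S$ that are at least $\beta$. Let $\gamma$ be the smallest summand, and put

$$c=\frac{d\beta+\gamma}{d+1}.$$

Then $\beta\le c\le\gamma$, and $1-(d+1)c$ is the sum of the other summands. So $c$ is $(d+1)$-fold and must lie above $J$. Hence all summands lie above $J$ and are multiples of $1/Q$. This proves the claim.

It follows that $J$ contains fewer than $dQ$ numbers that are $d$-fold. Removing them leaves at most $dQ$ intervals with no $d$-fold number. We apply the induction hypothesis to these intervals from the highest to the lowest, starting with the denominator $dQ$. Each denominator obtained is a multiple of $dQ$, so it also serves for the removed points. The last one divides $H_{d-1}^{(dQ)}(dQ)=H_d(Q)$. □

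**Lemma 8.** *For $n\ge3$, we have $\nu(n)\le A_{n-2}(3n)$.*

*Proof.* The interval $(1/n,1)$ contains no $n$-fold number, and no member of $S$ lies above it. By Lemma 7, it contains fewer than $H_{n-1}(1)$ members of $S$. Thus $\nu(n)\le H_{n-1}(1)$.

It now suffices to show that $3nH_d(x)\le A_{d-1}(3nx)$ for $2\le d\le n$ and $x\ge1$. For $d=2$ this is an equality. For $d\ge3$, induction and the inequalities $3ndx\le4^{nx}\le A_{d-2}^{(2nx)}(1)$ give

$$3nH_d(x)\le A_{d-2}^{(dx)}(3ndx)\le A_{d-2}^{(dx+2nx)}(1)\le A_{d-1}(3nx).\qquad\square$$

*Grids and reflections.* A *grid with $N$ cells* is an arithmetic progression of $N+1$ distinct members of $S$. Its *cells* are the closed intervals between consecutive members, and it *spans* their union. A grid is *$d$-fold* if all its members are. For $x\ge c$, the *$d$-reflection of $x$ in $c$* is $c-(x-c)/d$.

**Lemma 9.** *(a) If $c$ is $(d+1)$-fold with $d\ge1$, and $x\in S$ is at least $c$, then the $d$-reflection of $x$ in $c$ is $d$-fold, provided that it is positive.*

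*(b) If $c$ is $3$-fold, $0<h<c$, and a grid with $N$ cells spans $[c,c+h]$, then a grid with $2N$ cells spans $[c-h,c]$.*

*(c) In a $3$-fold grid, the $j$-th cell from the top is spanned by a grid with $2^{j-1}$ cells.*

*Proof.* (a) The reflection $y$ satisfies $y\le c\le x$ and $1-dy=(1-(d+1)c)+x$.

(b) The $2$-reflection of the grid in $c$ is a $2$-fold grid that spans $[c-h/2,c]$. The $1$-reflection of this new grid in $c-h/2$ spans $[c-h,c-h/2]$. The two grids have the same spacing, and we take their union.

(c) Apply (b) repeatedly, starting with the two endpoints of the top cell. □

**Lemma 10.** *For $d\ge2$ and $x\ge0$, the span of a $(d+1)$-fold grid with $x+3$ cells contains a grid with $A_d(x)+3$ cells.*

*Proof.* For $d=2$, Lemma 9(c) gives a grid with $2^{x+2}\ge2^x+3$ cells, and we discard the surplus.

Assume the statement for $d$, and let $c_0>\dots>c_{x+3}$ be a $(d+2)$-fold grid. By Lemma 9(c), the cell $[c_3,c_2]$ contains a grid with $1+3$ cells. Suppose that $[c_j,c_{j-1}]$ contains a grid with $y+3$ cells, where $j<x+3$. Its $(d+1)$-reflection in $c_j$ is a $(d+1)$-fold grid inside $[c_{j+1},c_j]$. By assumption, this cell therefore contains a grid with $A_d(y)+3$ cells. After $x$ such steps we have a grid with $A_d^{(x)}(1)+3=A_{d+1}(x)+3$ cells. □

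**Lemma 11.** *The interval $[\frac16,\frac15]$ contains a grid with $2^{383}$ cells. For $n\ge7$, the interval $[\frac1n,\frac1{n-1}]$ contains a grid with $A_{n-3}(n)+3$ cells.*

*Proof.* For the first statement, we measure in units of $1/2880$. The numbers $\frac16,\frac15,\frac5{24},\frac29,\frac14$ become $480,576,600,640,720$, and $576$ is $5$-fold. Put $p_j=560-\frac23j$. Each row of Table 1 is an application of Lemma 9(a).

| Centre | $d$ | Reflected members | Resulting $d$-fold numbers |
|---|---|---|---|
| 576 | 4 | 600, 640, 720 | 570, 560, 540 |
| 570 | 3 | 576 | 568 |
| 568 | 2 | 570, 576 | 567, 564 |
| 567 | 1 | 568 | 566 |
| 564 | 1 | 566, 567 | 562, 561 |
| 560 | 3 | 561, 562, 564, 566, 568, 570, 576 | $p_{1/2},p_1,p_2,p_3,p_4,p_5,p_8$ |
| $p_5$ | 2 | $p_3,p_1$ | $p_6,p_7$ |

**Table 1.** Members of $S$ below $\frac15$, in units of $1/2880$

We now build grids in four steps.

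1. The grid $p_0,p_{1/2},p_1$ has two cells. Applying Lemma 9(b) at $p_1,\dots,p_5$ gives a grid with $64$ cells that spans $[p_6,p_5]$.
2. We take its $1$-reflection in $p_6$, and the $1$-reflection of the result in $p_7$. Together, the three grids form a grid with $192$ cells that spans $[p_8,p_5]$.
3. Lemma 9(b) at $p_8$ gives a grid with $384$ cells that spans $[p_{11},p_8]\subset[552,555]$.
4. Its $3$-reflection in $540$ is a $3$-fold grid with $384$ cells inside $[535,536]$. Lemma 9(c) now gives a grid with $2^{383}$ cells.

For the second statement, let $n\ge7$. By the first statement or by induction, $[\frac1{n-1},\frac1{n-2}]$ contains a grid with $n+3$ cells. Its $(n-2)$-reflection in the $(n-1)$-fold number $\frac1{n-1}$ is an $(n-2)$-fold grid inside

$$\Big[\frac{n-3}{(n-2)^2},\ \frac1{n-1}\Big]\subseteq\Big[\frac1n,\ \frac1{n-1}\Big].$$

Lemma 10 with $d=n-3$ and $x=n$ completes the proof. □

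Theorem 3 follows from Lemmas 6, 8 and 11.

*Remark 1.* Discreteness depends on the requirement that each loop writes back a cell read in its first step. Consider a class of length $p$ that writes nothing and whose first step reads the cell of an isolated class of exponent $1/q$. No class depends on it, and the proof of Lemma 5 shows that its successful attempts have rate $\Theta(k^{1-p/q})$. Read-only loops thus realize every rational exponent below $1$.

## 5 Complexity of Many-Thread Resolution

Let $\beta(P)$ be the largest exponent of a class of $P$ with positive reward, or $-\infty$ if there is none. If there is one, Theorem 1 gives $\mathit{ValProg}(P_k)=-\Theta(k^{\beta(P)-1})$. A partial program allows finitely many programs, so for all large $k$ every optimal one maximizes $\beta(P)$. The resolution problem with threshold $b$ asks whether this maximum is at least $b$.

**Theorem 4.** *For partial optimistic programs with commit rewards under the uniform scheduler, the many-thread resolution problem with a fixed rational threshold $b$ is solvable in polynomial time if $b>\frac14$, and is NP-complete if $b\le\frac14$.*

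*Proof.* *(Polynomial case).* A loop of length $1$ always has exponent $\frac12$, since all exponents are at most $\frac12$. A loop of length at least $3$ has exponent at most $\frac14$. Now let loop $i$ have length $2$. If it reads a cell written by a loop of length $1$, then $\gamma_{i,1}=\frac12$, and (2) gives $\beta_i\le\frac14$. Otherwise all $\gamma_{i,r}$ are at most $\frac13$, and $\beta_i=\frac13$.

So the only possible values of $\beta(P)$ above $\frac14$ are $\frac12$ and $\frac13$. The value $\frac12$ is attainable exactly when some rewarded alternative has length $1$. If there is none, we consider each rewarded alternative of length $2$ in turn. We check whether every other class has an alternative that has length at least $2$ or writes none of the cells that the rewarded loop reads. The value $\frac13$ is attainable exactly when one of these checks succeeds.

*(Membership in NP).* Guess an allowed program and apply Lemma 1.

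*(NP-hardness).* We reduce from 3-SAT. If $b>0$, let $w=3$. Otherwise, fix $w\ge3$ with $1-w/3<b$. In both cases $1-w/3<b\le1/(w+1)$. We use one cell for each literal, one cell for each clause, and an output cell. The classes are as follows.

- Each variable $v$ has a class with two alternatives of length $1$. One reads and writes the cell of $v$, and the other reads and writes the cell of $\neg v$.
- Each clause has a class of length $2$. Its first step reads the cell of the clause and the cells of its literals. It writes the cell of the clause.
- The only rewarded class has length $w$. Its first step reads the output cell and all clause cells. It writes the output cell.

Allowed programs correspond to truth assignments, where a literal is true if its cell is written. By (2), the class of a satisfied clause has exponent $0$, and the class of an unsatisfied clause has exponent $\frac13$. The rewarded class therefore has exponent $1/(w+1)\ge b$ if all clauses are satisfied, and $1-w/3<b$ otherwise. □

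## 6 Conclusion

**Summary.** For optimistic programs as defined in Section 2, under the uniform scheduler, we obtained three results: (1) the throughput of each class follows a power law whose exponent can be computed without building the state space; (2) every non-positive rational is an exponent, while the positive exponents form a discrete set with an Ackermannian counting function; (3) with commit rewards, resolving a partial program for many threads is polynomial for thresholds above $\frac14$ and NP-complete for the others.

**Future work.** Our constants depend on the program, and we give no bound on the number of threads beyond which the program with the best exponent is optimal. Such a bound would tell a synthesizer when the exponent equations can replace the state-space methods of [6]. We also do not know whether the spectrum remains discrete when a thread alternates between several retry loops, or which growth rates arise from performance automata with more than one state. Finally, the value of $\nu(6)$ and the complexity of deciding membership in $S$ are open.
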